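# A reversed law of the iterated logarithm for losses with finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds for non-negative losses with a bounded $p$-th moment decay as $n^{-(p-1)/p}$. This paper determines how far this rate can be improved when the loss, the data distribution, and the prior stay fixed as the sample grows. For posteriors with a bounded relative entropy, no problem attains the rate: at almost every sample size, in the sense of logarithmic density, it improves by a factor $(\log\log n)^{-1/p}$. An explicit construction shows that this factor and its constant are optimal. For larger relative entropies, the optimal improvement is to subtract $\log\log n$ from the relative entropy. The gain disappears if the moment is only bounded under the algorithm's output. For single draws with a small information density, it exceeds every power of $\log n$.

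## I. Introduction

Let $Z_1,Z_2,\ldots$ be independent instances with a common distribution $\mathbb P_Z$, and let $S=(Z_1,\ldots,Z_n)$ be the *training set*. From $S$, a learning algorithm forms a *posterior* $\mathbb P_W^S$ on a class $\mathcal W$ and draws a hypothesis $W$ from it. Hypotheses are scored by a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$. The learner wants a small *population risk* $\mathscr R(w):=\mathbb E\ell(w,Z)$, but only observes the *empirical risk* $\widehat{\mathscr R}(w,S):=\frac1n\sum_{i\le n}\ell(w,Z_i)$.

PAC-Bayesian bounds compare these risks through the relative entropy $\mathrm D:=\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W)$ to a data-independent *prior* $\mathbb Q_W$. We write $\mathbb E^S$ for the expectation given $S$, and $\mathscr R$ and $\widehat{\mathscr R}$ for the posterior averages of the two risks. We call $(\mathbb P_Z,\ell,\mathbb Q_W)$ a *problem*, and we study how the risks differ when the problem is fixed and $n$ grows.

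### A. PAC-Bayesian bounds under a moment condition

Suppose that $\mathbb E\ell(w,Z)^p\le m_p$ for all $w$, and put $r:=(p-1)/p$. Using Alquier's truncation method [2], Rodríguez-Gálvez, Rivasplata, Thobaben, and Skoglund [1, Theorem 2] proved a bound with the following consequence. For each $\kappa>1$, with probability at least $1-\beta$, every posterior satisfies

$$
\mathscr R\le\kappa\widehat{\mathscr R}+K_{p,\kappa}\,m_p^{1/p}\Big(\frac{\mathrm D+\log(2n/\beta)}{n}\Big)^{r}.\tag{1}
$$

The exponent moves from $1/2$ at $p=2$ to $1$ as $p\to\infty$. They also treated moments under the algorithm's output, bounds in expectation, and single draws; see also [3]. The same exponent appears in recent bounds with other complexity measures [4], [5]. Supermartingale methods give heavy-tailed bounds valid at all sample sizes at once [6]–[8], but do not improve the rate.

For a single hypothesis and $p<2$, more is known. The Marcinkiewicz–Zygmund law [9] gives an error $o(n^{-r})$ almost surely (a.s.), and [10], [11] make this quantitative. That law holds uniformly over a family of distributions exactly when the centered $p$-th powers are uniformly integrable [12]. A moment bound does not ensure this, and a posterior may select different hypotheses at each $n$.

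The distinction between worst-case rates and rates on a fixed problem is classical in learning theory [13], [14] and in the study of superefficiency [15]. Statements about most sample sizes also appear in the latter [16]. We are not aware of a result of this kind for (1).

### B. Contributions

We study the largest gap available at relative entropy $d$,

$$
G_n(d):=\sup\big\{[\mathscr R-\kappa\widehat{\mathscr R}]_+:\ \mathrm D\le d\big\},
$$

where $[x]_+:=\max\{x,0\}$. Any remainder that can replace the one in (1) for these posteriors must dominate $G_n(d)$. Our contributions are:

- We prove that $n^rG_n(d)\to0$ a.s. on every problem, and we find the exact speed. For each fixed $d>0$,
$$
\sup_{\text{problems}}\ \liminf_{n\to\infty}\ n^{r}(\log\log n)^{1/p}\,G_n(d)=d\,\Big(m_p\max_{x>0}\frac{x-1+e^{-\kappa x}}{x^p}\Big)^{1/p}.\tag{2}
$$
Both directions hold a.s., and the upper bound holds at almost every sample size. Theorem 4 gives the sharp constant for all $d$ from constants up to $o(n)$.

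- We separate the two moment conditions of [1]. If the moment is only bounded under the algorithm's output, a fixed problem attains the rate $(d/n)^r$, again with an exact constant (Theorem 5).

- We show that single-draw guarantees have a phase transition when the information density crosses $\log\log n$ (Theorem 6).

The gain describes what happens along a data sequence. It is not a certificate at a prescribed $n$, since the exceptional sample sizes depend on the unknown distribution.

## II. Truncation across sample sizes

Throughout, $p>1$ and $\kappa\ge1$, with $\kappa>1$ if $p\ge2$. Thus the ordinary generalization gap is covered when $p<2$. Outside Section IV, all problems have $m_p=1$. For general $m_p$, multiply gaps and truncation levels by $m_p^{1/p}$. As in [1], $\widehat{\mathscr R}_{\le t}$ is the empirical risk of the loss $\ell\,\mathbf 1\{\ell\le t\}$.

We use two standard tools (see [7]). *Ville's inequality* states that a non-negative supermartingale satisfies $\mathbb P[\sup_nT_n\ge x]\le\mathbb ET_0/x$. The *Donsker–Varadhan inequality* states that $\mathbb E^Sf(W)\le\mathrm D+\log\int e^f\,\mathrm d\mathbb Q_W$.

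Define

$$
a:=\max_{x>0}\frac{x-1+e^{-\kappa x}}{x^p},\qquad A:=\frac{p\,a^{1/p}}{(p-1)^r},\qquad\tau:=a^{-1/(p-1)}.
$$

The maximum is positive and attained, because the ratio is positive at $1$, vanishes at infinity, and has a non-positive upper limit at $0$. Next, let

$$
\varphi(x):=\big[x-1+e^{-\kappa x\mathbf 1\{x\le\tau\}}\big]_+,\qquad b:=\frac pa\int_0^\infty\frac{\varphi(x)}{x^{p+1}}\,\mathrm dx.
$$

On $[0,\tau]$, $\varphi$ is the positive part of a convex function that vanishes at $0$. Beyond $\tau$, it equals $x$. Hence $\varphi$ is non-decreasing, left-continuous, and at most $\min\{x,ax^p\}$. Near $0$, it vanishes if $\kappa>1$ and is at most $x^2/2$ if $\kappa=1$. Therefore $b<\infty$.

**Lemma 1.** *Let $\psi_w(\lambda):=\mathbb E\varphi(\lambda\ell(w,Z))$. For every hypothesis $w$,*

$$
\psi_w(\lambda)\le a\lambda^p\qquad\text{and}\qquad\frac pa\int_0^\infty\frac{\psi_w(\lambda)}{\lambda^{p+1}}\,\mathrm d\lambda\le b.\tag{3}
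$$

*Moreover, for every $\lambda>0$, the following process is a supermartingale with $M_0=1$:*

$$
M_n(w,\lambda):=\exp\Big(n\lambda\big(\mathscr R(w)-\kappa\widehat{\mathscr R}_{\le\tau/\lambda}(w,S)\big)-n\psi_w(\lambda)\Big).
$$

*Proof.* The first inequality follows from $\varphi(x)\le ax^p$. The second follows from Tonelli's theorem and the substitution $x=\lambda\ell(w,Z)$. Finally, for $X=\lambda\ell(w,Z)$, the inequality $\log y\le y-1$ gives $\mathbb EX+\log\mathbb Ee^{-\kappa X\mathbf 1\{X\le\tau\}}\le\psi_w(\lambda)$. ∎

An analysis at a single sample size only needs the first inequality in (3). The second says that the first can be nearly tight at only a bounded number of dyadic scales of $\lambda$. The same kind of summability underlies [9], [10].

### A. Sharing the failure probability among sample sizes

Split the sample sizes into *blocks* $B_j:=\{n:2^j\le n<2^{j+1}\}$, $j\ge0$. In the next result, the confidence parameter may exceed one.

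**Theorem 1.** *Every problem has a probability distribution $(q_j)_{j\ge0}$, with all $q_j>0$, such that the following holds. For all $j$ and all $\beta>0$, with probability at least $1-\beta q_j$,*

$$
\mathscr R\le\kappa\widehat{\mathscr R}_{\le t}+\frac{(a/k)^{1/p}}{n^r}\Big[\mathrm D+\frac pk+\log\Big(1+\frac{10\,b\,k^{p+3}e^k}{\beta}\Big)\Big]\tag{4}
$$

*simultaneously for all posteriors, all integers $k\ge1$, and all $n\in B_j$, where $t:=\tau(an/k)^{1/p}$.*

*Sketch of the proof.* We combine the mixture argument of [6], [7] with a geometric grid of sample sizes, as in [17]. On each cell of the grid, each hypothesis uses the largest $\lambda$ allowed by its own function $\psi_w$. A larger $\lambda$ lets it receive a smaller mixture weight, and (3) makes these weights summable. Appendix A has the full proof. ∎

For $\beta<1$, put $C:=\mathrm D+\log(e/\beta)$ and $k=\lceil C/(p-1)\rceil$. The bracket in (4) is then at most $C/r+O(\log(eC))$. A union bound over $j$ shows that, with probability at least $1-\beta$,

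$$
\mathscr R\le\kappa\widehat{\mathscr R}+A\Big(1+K\frac{\log(eC)}{C}\Big)\Big(\frac Cn\Big)^r\tag{5}
$$

for all $n$ and all posteriors, where $K$ depends only on $p$ and $\kappa$. We need (5) in Section IV. The improvement in the rate comes from the other regime, $\beta\to\infty$.

## III. Losses with a bounded moment

The sharp bounds are expressed through the function

$$
\Phi(d,L):=\begin{cases}a^{1/p}\,d\,L^{-1/p},&d\le pL,\\[2pt]A\,(d-L)^r,&d\ge pL.\end{cases}
$$

Put $y:=\max\{L,(d-L)/(p-1)\}$ and $H:=(p-1)y$. Checking the two cases gives

$$
\Phi(d,L)=\Big(\frac ay\Big)^{1/p}(d+y-L)=\frac{d}{L+H}\,AH^r,\qquad d\le L+H.\tag{6}
$$

The first expression will arise in the upper bound and the second in the construction.

The function $\Phi$ decreases in $L$ and is homogeneous of degree $r$, and $\Phi(d,L)/d$ is non-increasing in $d$. Consequently,

$$
\Phi(d,L)\le\Phi(d,\rho L)\le\rho^{-1/p}\,\Phi(d,L)\qquad\text{for }0<\rho\le1.\tag{7}
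$$

### A. Optimizing the truncation level

Since $\widehat{\mathscr R}_{\le t}\le\widehat{\mathscr R}$, on the event of Theorem 1 we have, for all $d$ and all $n\in B_j$,

$$
n^rG_n(d)\le\Psi(d,\beta):=\inf_{k\in\mathbb N}\Big(\frac ak\Big)^{1/p}\Big[d+\frac pk+\log\Big(1+\frac{10bk^{p+3}e^k}{\beta}\Big)\Big].
$$

Appendix B evaluates this infimum as follows.

**Lemma 2.** *For every $\varepsilon>0$, there are $\rho\in(0,1)$ and $L_0$ such that $\Psi(d,e^{\rho L})\le(1+\varepsilon)\Phi(d,L)$ for all $d\ge\varepsilon$ and all $L\ge L_0$.*

Given a distribution $(q_j)$, write $L_n:=\log(1/q_j)$ for $n\in B_j$. This is the code length of the block that contains $n$, and it tends to infinity.

**Theorem 2.** *Consider any problem, and let $(q_j)$ be given by Theorem 1. For every $\varepsilon>0$, with probability tending to one as $n\to\infty$,*

$$
n^rG_n(d)\le(1+\varepsilon)\,\Phi(d,L_n)\qquad\text{for all }d\ge\varepsilon.
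$$

*Moreover, $n^rG_n(d)\to0$ a.s. for every fixed $d>0$.*

*Proof.* For the first claim, use Lemma 2 with $\beta=q_j^{-\rho}$. The failure probability is at most $q_j^{1-\rho}\to0$.

For the second, take $\varepsilon=d$, fix $L\ge L_0$, and use $\beta=e^{\rho L}$ in every block. Since $\sum_j\beta q_j<\infty$, the Borel–Cantelli lemma gives $\limsup_nn^rG_n(d)\le(1+d)\Phi(d,L)$ a.s. Now let $L\to\infty$ through the integers. ∎

### B. A matching construction

Every distribution $(q_j)$ with $L_n=o(n)$ turns out to be realized by some problem. We first build hypotheses whose losses on the training set are independent under the prior.

**Lemma 3.** *For $i\ge1$, fix a weight $\omega_i>0$, a probability $\theta_i$, a height $v_i>0$, and an integer horizon $N_i$, with $\sum_i\omega_i\le1$. There is a triple $(\mathbb P_Z,\ell,\mathbb Q_W)$ whose class consists of a zero-loss hypothesis $w_0$ and disjoint components $\mathcal W_i$ of prior mass $\omega_i$, such that:*

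1. *Every $w\in\mathcal W_i$ has loss $v_i$ with probability $\theta_i$, and loss $0$ otherwise.*
2. *For almost every data sequence and all but finitely many $i$, the indicators $\mathbf 1\{\ell(w,Z_m)>0\}$, $m\le N_i$, are independent $\mathrm{Ber}(\theta_i)$ variables under $w\sim\mathbb Q_W(\cdot\mid\mathcal W_i)$.*

*Proof.* Let $Z$ be uniform on $[0,1)^2$. For component $i$, cut the square into $2^iN_i^2$ equal columns. A hypothesis in $\mathcal W_i$ assigns an offset $o_c\in[0,1)$ to each column $c$. Its loss at a point $(x_1,x_2)$ in column $c$ is

$$
v_i\,\mathbf 1\{(x_2+o_c)\bmod1<\theta_i\}.
$$

This gives the first property. Under the prior, let the offsets be independent and uniform. The second property then holds for $i$ whenever $Z_1,\ldots,Z_{N_i}$ occupy distinct columns. This fails with probability at most $2^{-i}$, so the Borel–Cantelli lemma applies. ∎

**Theorem 3.** *Let $(q_j)$ be any positive probability distribution with $L_n=o(n)$, and let $\varepsilon\in(0,1)$. There are a problem and a $\delta>0$ such that a.s., for all large $n$,*

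$$
n^rG_n(d)\ge(1-\varepsilon)\,\Phi(d,L_n)\qquad\text{for all }d\in[\varepsilon,\delta n].
$$

*Proof.* Let $x_\star$ attain the maximum that defines $a$. Put $u:=e^{-\kappa x_\star}$ and $\eta:=1-u+u\log u$. Then $x_\star-1+u=ax_\star^p$, and the first-order condition is $1-\kappa u=pax_\star^{p-1}$. Hence

$$
\eta=x_\star(1-\kappa u)-(x_\star-1+u)=(p-1)ax_\star^p,\qquad\text{so}\qquad1-\kappa u=A\eta^r.\tag{8}
$$

*The problem.* Let $\omega:=1-e^{-\varepsilon^2/2}$. Apply Lemma 3 to components indexed by $j\ge0$ and $1\le k\le2^j$. Component $(j,k)$ has weight $\omega q_j/(k(k+1))$, probability $\theta=k2^{-j}$, height $\theta^{-1/p}$, and horizon $2^{j+1}$. Its hypotheses have $p$-th moment $1$ and population risk $\theta^r$.

The point mass at $w_0$ has relative entropy at most $\varepsilon^2/2$. Almost surely, the independence property holds in all components with $j$ large.

*A tilted posterior.* Fix a large $n\in B_j$ and a number $H\in[2,\delta n]$, with $\delta$ small. Select $k=\lceil2^jH/(\eta n)\rceil$. Then

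$$
H\le n\eta\theta\le H+2\eta,\qquad k\le H/\eta+1,\qquad\theta\le1/2.
$$

Reweight the prior on component $(j,k)$ by the likelihood ratio that turns its $n$ indicators into independent $\mathrm{Ber}(u\theta)$ variables. This posterior has $\widehat{\mathscr R}=u\theta^r$. By (8),

$$
\mathscr R-\kappa\widehat{\mathscr R}=A(\eta\theta)^r\ge A(H/n)^r.\tag{9}
$$

The inequality $\log x\le x-1$ gives

$$
\mathrm D\big(\mathrm{Ber}(u\theta)\Vert\mathrm{Ber}(\theta)\big)\le u\theta\log u+(1-u\theta)\frac{(1-u)\theta}{1-\theta}\le\eta\theta+2\theta^2.
$$

So the tilted posterior has relative entropy at most

$$
L_n+\log\frac{k(k+1)}{\omega}+n\eta\theta+2n\theta^2=L_n+H+O\Big(\log H+\frac{H^2}{n}\Big),\tag{10}
$$

with an implied constant depending only on $p,\kappa,\varepsilon$.

*Mixing with $w_0$.* Take $H$ from (6) with $L=L_n$. For large $n$, we have $(p-1)L_n\le H\le\delta n$. If $\delta$ is small enough, (10) is therefore at most $(1+\varepsilon/2)(L_n+H)$, uniformly in $d$.

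Give the tilted posterior the weight $\alpha:=(1-\varepsilon)d/(L_n+H)\le1$, and put the remaining mass on $w_0$. By convexity, and since $d\ge\varepsilon$,

$$
\mathrm D\le(1-\varepsilon)(1+\varepsilon/2)\,d+\varepsilon^2/2\le d.
$$

By (9) and (6), the gap is at least $\alpha A(H/n)^r=(1-\varepsilon)n^{-r}\Phi(d,L_n)$. ∎

This lower bound uses the full empirical risk, so it also applies to every truncation that lowers it.

### C. The reversed law of the iterated logarithm

By Theorems 2 and 3, the slowest possible rates correspond to code lengths that satisfy Kraft's inequality $\sum_je^{-L_{2^j}}\le1$. There are about $\log_2n$ blocks below $n$, so most of them need length at least $(1-o(1))\log\log n$.

Say that a property holds for *almost every $n$* if only $o(J)$ of the blocks $B_0,\ldots,B_J$ contain an exception. The exceptions then have logarithmic density zero.

**Theorem 4.** *Let $\varepsilon\in(0,1)$.*

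*(i) On every problem, a.s., for almost every $n$,*

$$
G_n(d)\le(1+\varepsilon)\,n^{-r}\,\Phi(d,\log\log n)\qquad\text{for all }d\ge\varepsilon.
$$

*(ii) There are a problem and a $\delta>0$ such that a.s., for all large $n$,*

$$
G_n(d)\ge(1-\varepsilon)\,n^{-r}\,\Phi(d,\log\log n)\qquad\text{for all }d\in[\varepsilon,\delta n].
$$

*Proof.* (i) Take $\rho$ from Lemma 2. For $j\ge1$, let $F_j$ be the failure event of Theorem 1 in block $j$ with $\beta=j^\rho$. Then

$$
\mathbb E\sum_jj^{-\rho}\mathbf 1_{F_j}\le\sum_jq_j\le1.
$$

Thus a.s. only $O(J^\rho)$ of the events $F_1,\ldots,F_J$ occur. In all other large blocks, Lemma 2 applies with $L=\log j$. Since $\log\log n\le\log j$ for $n\in B_j$ and $j\ge3$, the claim follows from (7).

(ii) Apply Theorem 3 with $\varepsilon/2$ and $q_j\propto1/((j+2)\log^2(j+2))$. Then $L_n\sim\log\log n$, and (7) completes the proof. ∎

For fixed $d$, Theorem 4 yields (2). For $p\log\log n\le d=o(n)$, the sharp remainder is

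$$
A\,m_p^{1/p}\Big(\frac{d-\log\log n}{n}\Big)^{r}.
$$

The iterated logarithm enters with the sign opposite to the usual one in time-uniform bounds. In particular, the order $(\mathrm D/n)^r$ of (1) cannot be improved when $\log\log n\ll\mathrm D\ll n$, even by a bound tailored to the problem. Its best constant is $A$.

The exceptions in (i) are necessary. Given any positive sequence $\varepsilon_n\to0$, choose increasing indices $j_i$ with $\varepsilon_{2^{j_i}}\le1/i$. Average the distribution used in (ii) with the one that gives mass $2^{-i}$ to $j_i$. For fixed $d$, Theorem 3 then gives a problem with $\limsup_nn^rG_n(d)/\varepsilon_n=\infty$ a.s.

A large hypothesis class is not needed for (2). Appendix C shows that the losses $|I|^{-1/p}\mathbf 1\{z\in I\}$, with $I\subset[0,1)$ an interval, already suffice.

### D. The two endpoints

The gain is absent from the classical slow and fast rates. If $p=2$ and $\kappa=1$, a single hypothesis with positive variance has fluctuations of order $n^{-1/2}$ by the central limit theorem. If $p=\infty$, repeat the construction for Theorem 4(ii) with all heights equal to $1$, any $u\in(0,1/\kappa)$, and $H=L_n$. The tilted posterior has a gap of order $L_n/n$, so the mixture has a gap of order $d/n$ at every large $n$.

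## IV. Losses with a moment bounded under the algorithm's output

It is observed in [1, Section III-C] that (1) only needs a bound on $\mathbb E^S\ell(W,Z)^p$, where $Z$ is a fresh instance. On a fixed problem, this weaker condition gives a different rate. Drop the moment assumption on individual hypotheses, and define

$$
G_n'(d):=\sup\big\{[\mathscr R-\kappa\widehat{\mathscr R}]_+:\ \mathrm D\le d,\ \ \mathbb E^S\ell(W,Z)^p\le1\big\}.
$$

**Theorem 5.** *Let $\varepsilon\in(0,1)$. On every problem, a.s., for all large $n$,*

$$
G_n'(d)\le(1+\varepsilon)A(d/n)^r\qquad\text{for all }d\ge\varepsilon.
$$

*Conversely, there are a problem and a $\delta>0$ such that a.s., for all large $n$,*

$$
G_n'(d)\ge(1-\varepsilon)A(d/n)^r\qquad\text{for all }d\in[\varepsilon,\delta n].
$$

*Sketch of the proof.* In Theorem 3, a bounded relative entropy only pays for a small mass $\alpha$ on the hypotheses that overfit at size $n$. The weaker condition allows their losses to be multiplied by $\alpha^{-1/p}$, which cancels the gain. The upper bound follows from (5), Theorem 2, and Hölder's inequality. Appendix D has the full proof. ∎

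## V. Extension of the results

*Bounds in expectation.* Appendix A shows that (4) also holds with $\mathscr R$, $\widehat{\mathscr R}_{\le t}$, and $\mathrm D$ replaced by their expectations and with $\beta=1/q_j$. At most $J^\rho$ indices $1\le j\le J$ have $q_j>j^{-\rho}$. By Lemma 2, the upper bound of Theorem 4 therefore holds for expected gaps under the constraint $\mathbb E\mathrm D\le d$. For fixed $d$, the construction matches it: output $w_0$ whenever two instances share a column, an event whose probability vanishes.

This requires a fixed prior. Mutual information bounds let the prior change with $n$, and then there is no gain. Indeed, the tilted posterior with $k=1$ has a gap of order $n^{-r}$ and a bounded relative entropy to the prior conditioned on its component.

*Single-draw bounds.* Let $\Delta_n(w):=\mathscr R(w)-\kappa\widehat{\mathscr R}(w,S)$, and define

$$
\widetilde G_n(d):=\sup\big\{g\ge0:\ \mathbb Q_W\big([\Delta_n]_+\ge g\big)\ge e^{-d}\big\}.
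$$

This quantile governs guarantees in terms of the information density $\imath:=\log\frac{\mathrm d\mathbb P_W^S}{\mathrm d\mathbb Q_W}(W)$. By a change of measure, every algorithm satisfies

$$
\mathbb P\big[\Delta_n(W)>\widetilde G_n(d)\ \text{ and }\ \imath\le d-\log(1/\beta)\big]\le\beta.
$$

Conversely, for $0<g<\widetilde G_n(d)$, conditioning the prior on $\{\Delta_n\ge g\}$ gives $\imath\le d$ and a gap of at least $g$ at every draw.

**Theorem 6.** *Let $\kappa>1$, let $d_n=\gamma\log\log n$ with $\gamma>0$ and $\gamma\ne1$, and let $\varepsilon>0$ be small. Put*

$$
g_n^{\pm}:=\begin{cases}\exp\big(-(\log n)^{1-\gamma\mp\varepsilon}\big),&\gamma<1,\\[2pt](1\pm\varepsilon)\,A\,\big((\gamma-1)\log\log n\big)^r,&\gamma>1.\end{cases}
$$

*On every problem, a.s., $n^r\widetilde G_n(d_n)\le g_n^+$ for almost every $n$. On some problem, a.s., $n^r\widetilde G_n(d_n)\ge g_n^-$ for all large $n$.*

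The proof is in Appendix E. Below the threshold, the rate $n^{-r}$ improves by more than any power of $\log n$. We do not determine the rate at $\gamma=1$.

## References

[1] B. Rodríguez-Gálvez, O. Rivasplata, R. Thobaben, and M. Skoglund, "A note on generalization bounds for losses with finite moments," arXiv:2403.16681, 2024.

[2] P. Alquier, "Transductive and inductive adaptative inference for regression and density estimation," Ph.D. thesis, Université Paris 6, 2006.

[3] B. Rodríguez-Gálvez, R. Thobaben, and M. Skoglund, "An information-theoretic approach to generalization theory," arXiv:2408.13275, 2024.

[4] H. Eshima, A. R. Esposito, and A. Paudice, "A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization," arXiv:2610.21103, 2026.

[5] M. H. Momeni Hamaneh, M. M. Mojahedian, and M. H. Yassaee, "Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$," arXiv:2610.29425, 2026.

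[6] M. Haddouche and B. Guedj, "PAC-Bayes generalisation bounds for heavy-tailed losses through supermartingales," *Trans. Mach. Learn. Res.*, 2023.

[7] B. Chugg, H. Wang, and A. Ramdas, "A unified recipe for deriving (time-uniform) PAC-Bayes bounds," *J. Mach. Learn. Res.*, 2023.

[8] S. Bhatt, G. Fang, P. Li, and G. Samorodnitsky, "Catoni-style confidence sequences under infinite variance," arXiv:2208.03185, 2022.

[9] J. Marcinkiewicz and A. Zygmund, "Sur les fonctions indépendantes," *Fund. Math.*, 1937.

[10] L. E. Baum and M. Katz, "Convergence rates in the law of large numbers," *Trans. Amer. Math. Soc.*, 1965.

[11] J. Ruf and I. Waudby-Smith, "Concentration inequalities for strong laws and laws of the iterated logarithm," arXiv:2511.00175, 2025.

[12] I. Waudby-Smith, M. Larsson, and A. Ramdas, "Distribution-uniform strong laws of large numbers," preprint, 2024.

[13] A. Antos and G. Lugosi, "Strong minimax lower bounds for learning," *Mach. Learn.*, 1998.

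[14] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," *STOC*, 2021.

[15] L. D. Brown, M. G. Low, and L. H. Zhao, "Superefficiency in nonparametric function estimation," *Ann. Statist.*, 1997.

[16] A. Barron and N. Hengartner, "Information theory and superefficiency," *Ann. Statist.*, 1998.

[17] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, 2021.

## Appendix

### A. Proof of Theorem 1

*Summable weights.* Fix $k\ge1$ and a hypothesis $w$ with $\mathscr R(w)>0$. For $i\ge0$, define

$$
h_i:=k2^{-i/k},\qquad\mu_{k,i}(w):=\sup\{\lambda:\psi_w(\lambda)\le h_i\},\qquad c_{k,i}(w):=\frac{h_i}{a\,\mu_{k,i}(w)^p}.
$$

The function $\psi_w$ is non-decreasing, left-continuous, unbounded, and at most $a\lambda^p$. Thus $0<\mu_{k,i}<\infty$, and $\lambda\le\mu_{k,i}$ holds exactly when $\psi_w(\lambda)\le h_i$. This also shows that $\mu_{k,i}$ is measurable in $w$.

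If $\mu_{k,i}<\lambda$, then $h_i<\psi_w(\lambda)$. The $h_i$ are geometric and $1-2^{-1/k}\ge1/(2k)$, so those below $\psi_w(\lambda)$ sum to at most $2k\psi_w(\lambda)$. By (3),

$$
\sum_ic_{k,i}(w)=\frac pa\int_0^\infty\frac{1}{\lambda^{p+1}}\sum_{i:\,\mu_{k,i}<\lambda}h_i\ \mathrm d\lambda\le2kb.\tag{11}
$$

*A pointwise comparison.* Let $2^{i/k}\le n<2^{(i+1)/k}$, and put

$$
\lambda:=\Big(\frac{k}{an}\Big)^{1/p},\qquad U(w):=n\lambda\big(\mathscr R(w)-\kappa\widehat{\mathscr R}_{\le\tau/\lambda}(w,S)\big),\qquad s:=\frac{\mu_{k,i}}{\lambda}.
$$

Since $\psi_w(\lambda)\le k/n\le h_i$, we have $s\ge1$ and $s^{-p}\le c_{k,i}$. Also, $n\psi_w(\mu_{k,i})\le nh_i\le k2^{1/k}\le k+1$. Lowering the truncation level cannot increase the empirical risk, so

$$
M_n(w,\mu_{k,i})\ge e^{sU-k-1}.
$$

If $U>p/k$, then $e^{(s-1)U}\ge(1+(s-1)/k)^p\ge(s/k)^p$. Therefore

$$
e^U\mathbf 1\{U>p/k\}\le k^pe^{k+1}c_{k,i}(w)\,M_n(w,\mu_{k,i}).\tag{12}
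$$

If $\mathscr R(w)=0$, then $U\le0$, and we define the product $c_{k,i}M_n$ to be zero. Thus (12) holds for all $w$.

*The mixture.* For each $j$, the process

$$
T_n^j:=\sum_{k\ge1}\frac{e}{10bk^3}\sum_{i=jk}^{jk+k-1}\int c_{k,i}(w)\,M_n(w,\mu_{k,i}(w))\,\mathrm d\mathbb Q_W(w)
$$

is a non-negative supermartingale, by Lemma 1 and Tonelli's theorem. By (11),

$$
\sum_jT_0^j\le\frac e5\sum_kk^{-2}<1.
$$

Choose a positive probability distribution with $q_j\ge T_0^j$ for all $j$.

If $n\in B_j$, its cell index $i$ lies between $jk$ and $jk+k-1$. Integrating (12) gives

$$
\int e^U\mathbf 1\{U>p/k\}\,\mathrm d\mathbb Q_W\le10bk^{p+3}e^k\,T_n^j.\tag{13}
$$

The rest of $\int e^U\mathrm d\mathbb Q_W$ is at most $e^{p/k}$. The Donsker–Varadhan inequality now yields, for every posterior,

$$
\mathbb E^SU(W)\le\mathrm D+\frac pk+\log\big(1+10bk^{p+3}e^k\,T_n^j\big).\tag{14}
$$

By Ville's inequality, $\sup_nT_n^j<1/\beta$ with probability at least $1-\beta q_j$. Dividing (14) by $n\lambda=n^r(k/a)^{1/p}$ proves (4).

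For the version in expectation, apply Jensen's inequality to (14) and use $\mathbb ET_n^j\le q_j$. ∎

### B. Proof of Lemma 2

Choose $\rho<1$ with $\rho^{-2/p}<1+\varepsilon$. Put $L':=\rho^2L$, $y:=\max\{L',(d-L')/(p-1)\}$, and $k:=\lceil y\rceil$. For $L'\ge1$, we have $k\le2y$, and hence

$$
10bk^{p+3}e^{k-\rho L}\le\zeta\Big(\frac y{L'}\Big)^{p+3}e^{y-L'}\le\zeta\exp\Big(\Big(1+\frac{p+3}{L'}\Big)(y-L')\Big).
$$

Here $\zeta:=10eb(2L')^{p+3}e^{L'-\rho L}$ tends to $0$ as $L\to\infty$. The last exponential in the display is at least one, so the bracket in $\Psi(d,e^{\rho L})$ is at most

$$
d+\frac p{L'}+\zeta+\Big(1+\frac{p+3}{L'}\Big)(y-L')=(1+o(1))(d+y-L'),
$$

uniformly in $d\ge\varepsilon$. Since $k\ge y$, (6) and (7) give

$$
\Psi(d,e^{\rho L})\le(1+o(1))\Phi(d,L')\le(1+o(1))\rho^{-2/p}\Phi(d,L).\qquad∎
$$

### C. Intervals suffice for (2)

By Stirling's formula, if $\theta\to0$ and $n\theta\to\infty$, then

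$$
\mathbb P\big[\mathrm{Bin}(n,\theta)\le un\theta\big]\ge\mathbb P\big[\mathrm{Bin}(n,\theta)=\lfloor un\theta\rfloor\big]=e^{-(1+o(1))n\eta\theta}.\tag{15}
$$

Let $Z$ be uniform on $[0,1)$, and keep the weights used for Theorem 4(ii). Replace component $(j,k)$ by the uniform prior on a partition of $[0,1)$ into $N=\lceil2^j/k\rceil$ equal intervals. An interval $I$ has loss $N^{1/p}\mathbf 1\{z\in I\}$.

Fix $d$, and choose $H$ and $k$ as in Theorem 3. Then $H\sim(p-1)\log\log n$ and $n\eta/N\sim H$. Let $Y$ count the intervals that contain at most $un/N$ instances. By (15),

$$
\mathbb EY\ge Ne^{-(1+o(1))H}=n^{1-o(1)}.
$$

Changing one instance changes $Y$ by at most one. McDiarmid's inequality gives $\mathbb P[Y<\mathbb EY/2]\le\exp(-(\mathbb EY)^2/(2n))$, which is summable in $n$.

Thus a.s., for all large $n$, the uniform posterior on these $Y$ intervals has a gap of at least $(1-o(1))A(H/n)^r$. Its relative entropy is at most $(1+o(1))(L_n+H)$. Mixing it with $w_0$ as in Theorem 3 finishes the proof. ∎

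### D. Proof of Theorem 5

*Upper bound.* Let $\sigma(w):=(\mathbb E\ell(w,Z)^p)^{1/p}$. Admissible posteriors give no mass to $\{\sigma=\infty\}$, and $\Delta_n\le0$ on $\{\sigma=0\}$. Set $X_n:=0$ on these two sets, and elsewhere set

$$
X_n(w):=n\Big(\frac{[\Delta_n(w)]_+}{A\sigma(w)}\Big)^{1/r}.
$$

Apply Theorem 2 and (5) to the problem with the single hypothesis $w$ and the loss $\ell(w,\cdot)/\sigma(w)$. They show that $X_n(w)\to0$ a.s., and that

$$
\mathbb P\big[\sup_nX_n(w)>x\big]\le e^{-(1-o(1))x}\qquad\text{as }x\to\infty,
$$

uniformly in $w$. For each $\rho\in(0,1)$, it follows that $\sup_w\mathbb Ee^{\rho\sup_nX_n(w)}<\infty$.

Fubini's theorem and dominated convergence give $\int e^{\rho X_n}\mathrm d\mathbb Q_W\to1$ a.s. By the Donsker–Varadhan inequality, $\rho\,\mathbb E^SX_n(W)\le\mathrm D+o(1)$ uniformly over posteriors. For every admissible posterior, Hölder's inequality then yields

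$$
\mathscr R-\kappa\widehat{\mathscr R}\le\frac{A}{n^r}\big(\mathbb E^S\sigma(W)^p\big)^{1/p}\big(\mathbb E^SX_n(W)\big)^r\le A\Big(\frac{d+o(1)}{\rho n}\Big)^r.
$$

Taking $\rho$ close to one proves the claim.

*Lower bound.* In the construction of Theorem 3, add an index $l\in\{0,\ldots,j\}$, and put $\alpha_l:=(1-\varepsilon)^l$. Give component $(j,k,l)$ the height $(\alpha_l\theta)^{-1/p}$ and the weight

$$
\frac{\omega}{k(k+1)(j+1)^2(j+2)}.
$$

For $n\in B_j$, take $H:=\max\{d,j\}$. Choose the least $l$ with $\alpha_l\le(1-\varepsilon)d/H$. Then $\alpha_l\ge(1-\varepsilon)^2d/H$. Also $l=O(\log j)$, so $l\le j$ for large $n$.

As in (10), the tilted posterior on this component has relative entropy $H+O(\log H+H^2/n)$. This is at most $(1+\varepsilon/2)H$ for small $\delta$ and large $n$. Give it weight $\alpha_l$, and put the rest on $w_0$. The mixture has $\mathrm D\le d$ and $\mathbb E^S\ell(W,Z)^p=1$. Its gap is at least

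$$
\alpha_l^{1-1/p}A(H/n)^r\ge(1-\varepsilon)^2A(d/n)^r.
$$

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### E. Proof of Theorem 6

*Upper bound for $\gamma>1$.* Fix $\rho\in(0,1)$. As in the proof of Theorem 4(i), a.s. $T_n^j\le j^{-\rho}$ for almost every $n$, where $n\in B_j$. Take $k=\lceil(\gamma-\rho)(\log j)/(p-1)\rceil$, and let $\lambda$ and $U$ be as in Appendix A.

Suppose that $\mathbb Q_W(\Delta_n\ge g)\ge e^{-d_n}$. Since $U\ge n\lambda\Delta_n$ and $d_n\le\gamma\log j$, (13) implies

$$
n\lambda g\le\max\Big\{\frac pk,\ (\gamma-\rho)\log j+k+\log(10bk^{p+3})\Big\}=(1+o(1))\,pk.
$$

Hence $n^rg\le(1+o(1))A((\gamma-\rho)\log\log n)^r$. Now take $\rho$ close to one.

*Lower bound for $\gamma>1$.* Use the problem of Theorem 4(ii), and select its component for $H=(1-\varepsilon)(\gamma-1)\log\log n$. In that component, the hypotheses with at most $un\theta$ positive training losses satisfy $\Delta_n\ge A(H/n)^r$, by (8). By (15), their prior mass is at least $e^{-(1+o(1))(L_n+H)}$, which eventually exceeds $e^{-d_n}$.

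*Upper bound for $\gamma<1$.* We first show that, for all $w$ and all $\delta\in(0,1]$,

$$
\sum_j\mathbb P\big[\exists n\in B_j:\ n^r\Delta_n(w)\ge\delta\big]\le K\log(2/\delta),\tag{16}
$$

where $K$ depends only on $p$ and $\kappa$. We may assume that $R:=\mathscr R(w)>0$. Since $\Delta_n\le R$, only blocks with $2^{j+1}R^{1/r}\ge\delta^{1/r}$ contribute.

Put $\kappa':=(1+\kappa)/2$ and $\nu:=1-\kappa'/\kappa>0$. If $\Delta_n>0$, then $R-\kappa'\widehat{\mathscr R}(w,S)>\nu R$. Apply Lemma 1 with $\kappa'$, its constant $a'$, and the $\lambda$ that solves $a'\lambda^{p-1}=\nu R/2$. Whenever $\Delta_n>0$,

$$
M_n(w,\lambda)\ge e^{n\lambda\nu R/2}=e^{cnR^{1/r}},
$$

where $c>0$ depends only on $p$ and $\kappa$. By Ville's inequality, the $j$-th term of (16) is at most $\exp(-c2^jR^{1/r})$. At most $2+r^{-1}\log_2(1/\delta)$ contributing blocks have $2^jR^{1/r}\le1$. The others contribute at most $\sum_{i\ge0}e^{-c2^i}$ in total. This proves (16).

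Now let $\varepsilon<1-\gamma$. For $2^l\le j<2^{l+1}$, put $\delta_l:=\exp(-2^{l(1-\gamma-\varepsilon/2)})$. Call $j$ *bad* if

$$
\mathbb Q_W\big(\exists n\in B_j:\ n^r\Delta_n\ge\delta_l\big)\ge j^{-\gamma}.
$$

By (16), Tonelli's theorem, and Markov's inequality, the expected fraction of bad indices in $[2^l,2^{l+1})$ is $O(2^{-l\varepsilon/2})$. This is summable in $l$, so the fraction tends to zero a.s. Since $e^{-d_n}\ge j^{-\gamma}$, every other large block satisfies $n^r\widetilde G_n(d_n)\le\delta_l\le g_n^+$.

*Lower bound for $\gamma<1$.* Choose $\gamma'$ with $\max\{0,\gamma-\varepsilon\}<\gamma'<\gamma$, and $s$ with $1<s<\gamma/\gamma'$. Apply Lemma 3 with

$$
\omega_i\propto i^{-s},\qquad\theta_i=\exp(-i^{1/\gamma'}),\qquad v_i=\theta_i^{-1/p},\qquad N_i=\lceil1/\theta_i\rceil.
$$

Given a large $n$, take $i=\lceil(\log2n)^{\gamma'}\rceil$, so that $n\theta_i\le1/2$. Hypotheses with zero empirical risk then carry at least half of the prior mass of $\mathcal W_i$. Since $s\gamma'<\gamma$, their mass eventually exceeds $(\log n)^{-\gamma}=e^{-d_n}$. Each of them has gap

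$$
\theta_i^r=n^{-r}\exp\big(-O((\log n)^{1-\gamma'})\big),
$$

which is at least $n^{-r}g_n^-$ for large $n$. ∎
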